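# Sharp Uniqueness Conditions for Discounted Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted Steiner tree connects a portal to resources that are reached in a given order, with its Steiner points placed to maximize the Net Present Value (NPV). For three terminals in Euclidean space, Sirinanda, Brazil, Grossman, Rubinstein and Thomas proved that the Steiner point is unique, and that their iteration converges, when a certain length scale is below $5.80\,D/\ln r$. Here $D$ is the development rate and $r-1$ is the discount rate. We show that the best constant is $4+2\sqrt3$. With no restriction on scale, we show that the three-terminal problem has at most two optimal points and that two runs of the iteration find them all.

We then allow any number of terminals. Consider a stationary tree whose edges have positive length and whose Steiner points have degree 3, with at most $m$ of them in each full component. We prove that it is the unique maximum NPV tree for its topology if its length is below $\Lambda_mD/\ln r$, where $\Lambda_1=8+4\sqrt3$ and $\Lambda_m=(2+\sqrt3)/(m-1)^2$ for $m\ge2$. The constant is best possible for every $m$.

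**Keywords** Network optimization · Net Present Value · Steiner points · Global optimality · Mine design

## 1 Introduction

In the classical Steiner problem, length is a convex function of the Steiner points once the topology is fixed. A nondegenerate tree satisfying the angle conditions is therefore shortest for its topology, and it is the only such tree [1]. If the network takes time to build and its costs and revenues are discounted, the objective becomes the Net Present Value (NPV), and convexity is lost. The angle conditions can then hold at a tree that is not optimal.

This problem was posed by Sirinanda, Brazil, Grossman, Rubinstein and Thomas [2,3] as a model for the access network of an underground mine. They consider a portal $p_0$, two ore deposits $p_1,p_2$ and one junction. Let $D$ be the development rate, $r-1$ the discount rate, $\rho=\ln r/D$, $d_0=|p_0-p_2|$ and $d_1=|p_1-p_2|$. The main result of [3] is that the junction is unique, and their discounted Steiner point algorithm (DSPA) converges, provided that

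$$\rho\sqrt{d_0d_1}<5.80\ldots\tag{1}$$

The same authors later added a gradient constraint for one junction [4,5] and proposed an algorithm for two junctions [6]. Scheduling a tree of given geometry is studied in [7]. To our knowledge, the best constant in (1) has not been determined, and no sharp condition is known for several Steiner points. The extension to several Steiner points is raised at the end of [3].

We first settle the three-terminal problem. For all data there are at most three stationary points and at most two optimal points, and two runs of the iteration find every optimal point (Theorem 1). Uniqueness and linear convergence hold under either of the conditions

$$\rho\,\frac{2d_0d_1}{d_0+d_1}<4+2\sqrt3=7.46\ldots,\qquad\qquad \rho\,|p_0-p_1|<14.36\ldots,$$

and both constants are best possible (Theorem 2). The first condition also replaces the geometric mean in (1) by the smaller harmonic mean. The second does not involve $p_2$.

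Our main result, Theorem 3, holds for any number of terminals and in any dimension. Define

$$\Lambda_1=8+4\sqrt3,\qquad \Lambda_m=\frac{2+\sqrt3}{(m-1)^2}\quad(m\ge2).\tag{2}$$

Suppose that a stationary tree of length $L$ has no zero-length edges, that its Steiner points have degree 3, and that each full component contains at most $m$ of them. If $\rho L<\Lambda_m$, then the tree is the unique global maximizer for its topology. No $\Lambda_m$ can be increased (Theorem 4). The iteration converges to such a tree from nearby starting trees, and from every starting tree if $\rho L\le\Lambda_m/30$ (Theorem 5). As in [3], the order of the resources is given and there is no gradient constraint.

Several of our tools are known. Weighted minimum networks go back to Gilbert [8], and the lower bound by balanced edge vectors is weak duality for a sum of norms [9,10]. The entropy identity in Lemma 1 is the one behind EM and minorize–maximize algorithms [11]. The equal-angle property is from [3]. The new step in Theorem 3 is to rotate and shrink the balanced vectors of a stationary tree so that they serve for any other weights, with a loss bounded sharply by relative entropy.

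Section 2 formulates the problem, Section 3 treats degenerate trees and Section 4 states the algorithm. Sections 5 and 6 prove uniqueness and convergence for one and for several Steiner points. Section 7 gives numerical examples and Section 8 concludes.

## 2 Problem formulation

Let $p_0,\dots,p_n$ be distinct terminals in a Euclidean space of dimension at least two. The portal is $p_0$, and the resources at $p_1,\dots,p_n$, with values $V_j>0$, are extracted in this order. Construction costs $C>0$ per unit length. We assume $\rho>0$ and put $V_c=C/\rho$.

A *topology* is an abstract tree whose nodes are the terminals and some Steiner points, each Steiner point having degree at least 3. Cutting it at every terminal gives its *full components*. A *tree* $x$ with this topology is a placement of the Steiner points, with zero-length edges allowed. Edges are directed away from $p_0$, and $x_e$ is the vector of the edge $e$. A tree is *regular* if every Steiner point has degree 3 and every $x_e$ is nonzero. Its terminals may have any degree.

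The *label* of $e$ is the least $j$ such that $e$ lies on the path from $p_0$ to $p_j$. Edges are built in order of their labels. Let $L_j(x)$ be the total length of the edges with label at most $j$, so that $L(x)=L_n(x)$ is the length of the tree. Resource $j$ is extracted at time $L_j/D$, and the discounted construction cost is $\int_0^LCe^{-\rho t}dt=V_c(1-e^{-\rho L})$. Hence

$$NPV(x)=F(x)-V_c,\qquad F(x)=\sum_{j=1}^na_je^{-\rho L_j(x)},$$

where $a_j=V_j$ for $j<n$ and $a_n=V_n+V_c$. For $n=2$ this is the objective of [3].

Unless stated otherwise, the topology is fixed. For a positive vector $\omega\in\mathbb R^n$ define the *weights* $w_j=\omega_j+\dots+\omega_n$, and let $w_e=w_j$ when $e$ has label $j$. Put

$$W_\omega(x)=\sum_j\omega_jL_j(x)=\sum_ew_e|x_e|,\qquad \Phi(\omega)=\min_xW_\omega(x).$$

The function $W_\omega$ is convex. The function $\Phi$ is concave, and hence continuous.

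Each tree determines a probability vector $\pi(x)$, given by $\pi_j(x)=a_je^{-\rho L_j(x)}/F(x)$. We call $x$ *stationary* if no one-sided directional derivative of $F$ at $x$ is positive. Every local maximizer is stationary. Relative entropy is written

$$K(\pi',\pi)=\sum_j\pi'_j\ln\frac{\pi'_j}{\pi_j},\qquad \operatorname{kl}(q',q)=K\big((1-q',q'),(1-q,q)\big).$$

It is nonnegative, and vanishes only when its arguments agree.

**Lemma 1**

*(I) A tree $x$ is stationary if and only if it minimizes $W_{\pi(x)}$.*

*(II) For any trees $x$ and $y$,*

$$\ln F(x)-\ln F(y)=K(\pi(y),\pi(x))-\rho\big[W_{\pi(y)}(x)-W_{\pi(y)}(y)\big].\tag{3}$$

*(III) The maximum of $F$ and the minimum of $W_\omega$ are attained. In a minimizer of $W_\omega$, each full component lies in the convex hull of its terminals.*

*(IV) Call vectors $f_e$ balanced if, at each Steiner point, the incoming vector equals the sum of the outgoing vectors. If they are balanced and $|f_e|\le w_e$ for all $e$, then $\Phi(\omega)\ge\sum_ef_e\cdot x_e$ for every tree $x$.*

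*Proof* The directional derivatives of $F$ at $x$ are $-\rho F(x)$ times those of the convex function $W_{\pi(x)}$. This gives (I). For (II), average the identity

$$\ln\frac{\pi_j(y)}{\pi_j(x)}=\rho\,[L_j(x)-L_j(y)]+\ln F(x)-\ln F(y)$$

with respect to $\pi(y)$.

For (III), project the Steiner points of each full component onto the convex hull of its terminals. No edge becomes longer. If some point was outside the hull, then an edge joining a point of the hull to a point outside it becomes shorter. Existence follows by compactness.

In (IV), balance makes $\sum_e f_e\cdot y_e$ independent of the tree $y$, and this sum is at most $W_\omega(y)$. □

At a Steiner point $v$ of degree 3, the two outgoing edges have labels $i(v)<j(v)$, and the incoming edge has label $i(v)$. Call the outgoing edge with label $i(v)$ the *through edge* and the other the *branch*. In a regular tree put $u_e=x_e/|x_e|$, and let $u_v^-,u_v^+,u_v^*$ be the directions of the incoming edge, the through edge and the branch. The first assertion below extends Theorem 3 of [3].

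**Lemma 2** *Let $x$ be regular, let $w_j$ be the weights of $\pi=\pi(x)$, and write $q_v=w_{j(v)}/w_{i(v)}=2\sin\beta_v$ with $0<\beta_v<\pi/6$. Then $x$ is stationary if and only if at each Steiner point there is a unit vector $t_v\perp u_v^*$ with*

$$u_v^-=\cos\beta_v\,t_v+\sin\beta_v\,u_v^*,\qquad u_v^+=\cos\beta_v\,t_v-\sin\beta_v\,u_v^*.\tag{4}$$

*In that case the Hessian of $W_\pi$ at $x$ is positive definite, and $x$ is the only minimizer of $W_\pi$.*

*Proof* The gradient of $W_\pi$ vanishes exactly when $u_v^--u_v^+=q_vu_v^*$ for all $v$. Since $u_v^-+u_v^+$ is orthogonal to $u_v^--u_v^+$, this is equivalent to (4).

Move the Steiner points with constant velocities. Let $\dot x_e^\perp$ be the part of $\dot x_e$ orthogonal to $u_e$. Then

$$\ddot W_\pi=\sum_e w_e|\dot x_e^\perp|^2/|x_e|.\tag{5}$$

Suppose this vanishes and some point moves. The moving points induce a forest, so one of them has two neighbours at rest. Its velocity is then parallel to two of its edges. By (4) these edges are not parallel, which is a contradiction. Uniqueness now follows from convexity. □

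## 3 Degenerate cases

The next lemma shows that regular trees include all trees that are optimal over all topologies. It uses the usual splitting argument; compare [10].

**Lemma 3** *If a tree maximizes the NPV over all topologies, then contracting its zero-length edges gives a regular stationary tree.*

*Proof* Contraction preserves every $L_j$, so the contracted tree is optimal and hence stationary. Suppose it has a Steiner point $v$ of degree $g\ge4$. Let $z_e$ be the unit vectors pointing away from $v$ along its edges, and let $c$ be the edge at $v$ with the largest label.

For any other edge $e$ at $v$, transfer $c$ and $e$ to a new Steiner point, joined to $v$ by a zero-length edge. The new edge has the same label as $e$. The resulting tree is still optimal, so moving the new point cannot reduce the weighted length. Hence $|w_ez_e+w_cz_c|\le w_e$, that is, $w_ez_e\cdot z_c\le-w_c/2$.

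Taking the scalar product of $\sum_ew_ez_e=0$ with $z_c$ now gives $0\le w_c-(g-1)w_c/2$. This contradicts $g\ge4$. □

Without regularity, no bound on length forces a stationary tree to be optimal. Place $p_0,\dots,p_4$ on a line at $-2,-1,1,2,3$. Take the path $p_0s_1s_2s_3p_1$ and join $s_j$ to $p_{j+1}$. When all three Steiner points are at $t\in(-1,1)$,

$$(L_1,L_2,L_3,L_4)=(3+2t,\ 4+t,\ 6,\ 9-t).$$

Choose the values so that $\pi=(1,1,1,3)/6$ at $t=0$. Apply Lemma 1(IV) with the vectors $(6,1,-3,-6)/6$ on the path and $(5,4,3)/6$ on the branches. This shows that the tree at $t=0$ is stationary. However, $F$ is strictly convex in $t$, so this tree is not a local maximizer, however small $\rho$ is.

## 4 The reweighting algorithm

**Algorithm 1**

**Input:** the data of Section 2 and a starting tree $x^0$.

For $i=0,1,2,\dots$:

1. Compute $\pi^i=\pi(x^i)$.
2. Let $x^{i+1}$ be any minimizer of $W_{\pi^i}$.

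Step 2 minimizes a sum of Euclidean norms, a convex problem treated in [9]. Our statements concern exact iterates. For three terminals, as long as the Steiner point avoids the terminals, the two steps are those of the DSPA loop, whose angle $\theta$ satisfies $\cos\theta=-\pi_2/2$. Algorithm 1 omits the preliminary vertex tests of the DSPA.

**Lemma 4** *For all data, $F(x^i)$ is nondecreasing and every limit point of $(x^i)$ is stationary.*

*Proof* By (3),

$$\ln F(x^{i+1})-\ln F(x^i)\ge\rho\,[W_{\pi^i}(x^i)-\Phi(\pi^i)]\ge0.$$

Since $F$ is bounded, the bracket tends to zero. Now use continuity and Lemma 1(I). □

## 5 Uniqueness and convergence for a single Steiner point

Let $n=2$, with one Steiner point $s$, and put $l_j=|s-p_j|$. As in [3], let $d_2=|p_0-p_1|$ and $k=a_1/a_2$, and let $\lambda,\mu,\nu$ be the angles of the triangle at $p_0,p_1,p_2$. Define

$$h=\frac{2d_0d_1}{d_0+d_1},\qquad \sigma=\min_{0<q<1}\frac{(4-q^2)^{3/2}}{2q(1-q)}=14.36\ldots$$

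The minimum occurs at the real root of $q^3-2q^2+8q-4$. The constant $\Lambda_1$ enters through the identity

$$4-q^2-\Lambda_1q(1-q)=\big((2+\sqrt3)q-2\big)^2\ge0,\tag{6}$$

with equality at $q_*=4-2\sqrt3$.

For $0<q<1$, the function $l_0+l_1+ql_2$ has a unique minimizer $s(q)$. If the terminals are collinear, it is the point of the segment $p_0p_1$ nearest to $p_2$. Otherwise the function is strictly convex, for every $q>0$. In both cases $s(q)$ is continuous. We regard $l_j$ as a function of $q$ by evaluating it at $s(q)$, and write $\Phi(q)=l_0+l_1+ql_2$.

**Lemma 5** *We have $\Phi'=l_2$. There is an open interval $J\subseteq(0,1)$, possibly empty, such that $l_2$ is smooth on $J$ and constant on each component of $(0,1)\setminus J$. On $J$, the function $R(q)=-q(1-q)l_2'(q)$ is positive and strictly log-concave, and*

$$R(q)\le\min\Big\{\frac h{4+2\sqrt3},\ \frac{d_2}\sigma\Big\}.\tag{7}$$

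*Proof* In the collinear case take $J$ empty. Otherwise, the first-order conditions at the terminals show that

- $s(q)=p_2$ exactly when $q\ge q_+:=2\cos(\nu/2)$;
- $s(q)=p_0$ exactly when $q\le-2\cos\lambda$;
- $s(q)=p_1$ exactly when $q\le-2\cos\mu$.

Put $q_-=\max\{0,-2\cos\lambda,-2\cos\mu\}$, so that $q_-<q_+<2$, and let $J=(q_-,q_+)\cap(0,1)$.

We work on the whole interval $(q_-,q_+)$ and write $q=2\sin\beta$ and $S=l_0+l_1$. In suitable coordinates in the plane of the terminals, the gradients of $l_0,l_1,l_2$ at $s(q)$ are $(\cos\beta,\sin\beta)$, $(-\cos\beta,\sin\beta)$ and $(0,-1)$. The Hessian $A$ of $l_0+l_1+ql_2$ therefore satisfies

$$A_{11}=\frac{q^2S}{4l_0l_1}+\frac q{l_2},\qquad \det A=\frac{q\,\Phi\cos^2\beta}{l_0l_1l_2}.$$

Implicit differentiation gives $\Phi'=l_2$ and $l_2'=-A_{11}/\det A$. The first identity also holds where $s(q)$ is constant, and hence everywhere by continuity. The second reads

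$$l_2'=-\frac M{4-q^2},\qquad M=\frac{qSl_2+4l_0l_1}{\Phi}=S-\frac{(l_0-l_1)^2}{\Phi}>0.$$

By the cosine rule, $d_j^2=l_j^2+l_2^2+ql_jl_2$ for $j=0,1$. Thus the constant $\Delta=d_0^2-d_1^2$ equals $(l_0-l_1)\Phi$, and $M=S-\Delta^2/\Phi^3$. Since $S'=-ql_2'$,

$$M'=\frac{qM}{4-q^2}+\frac{3\Delta^2l_2}{\Phi^4}>0.$$

Put $N=M\sqrt{4-q^2}$. Then

$$N'=3\Delta^2\,l_2\sqrt{4-q^2}\,/\,\Phi^4.\tag{8}$$

This is nonnegative and nonincreasing, because $l_2$ decreases and $\Phi$ increases. So $N$ is positive, nondecreasing and concave. As $q\uparrow q_+$ we have $s(q)\to p_2$, and therefore

$$M\uparrow2h,\qquad N\uparrow4h\sin(\nu/2)\le2d_2.\tag{9}$$

The last inequality follows from $d_2^2=(d_0-d_1)^2+4d_0d_1\sin^2(\nu/2)$ and $h^2\le d_0d_1$. Finally,

$$R=M\,\frac{q(1-q)}{4-q^2}=N\,\frac{q(1-q)}{(4-q^2)^{3/2}}.\tag{10}$$

Together with (6) and (9), this gives (7). On $(0,1)$, the logarithm of the last fraction has second derivative at most $-8+\frac32(1+\frac14)<0$. Since $\ln N$ is concave, $R$ is strictly log-concave. □

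**Theorem 1** *For three terminals and arbitrary data, there are at most three stationary points and at most two optimal points. Algorithm 1 converges to a stationary point from every start. Each optimal point is the limit of the run started at $p_0$ or of the run started at $p_2$.*

*Proof* Define

$$\Psi(q)=\rho\Phi(q)+(1-q)\ln\frac{1-q}{a_1}+q\ln\frac q{a_2},\qquad H(q)=\Psi'(q)=\rho l_2(q)+\ln\frac{kq}{1-q}.$$

Let $G(q)=\pi_2(s(q))=1/(1+ke^{\rho l_2(q)})$. The zeros of $H$ are the fixed points of $G$. By Lemma 1(I), they correspond bijectively to the stationary points under $q\mapsto s(q)$. Direct substitution gives

$$\Psi(q)=-\ln F(s(q))+\operatorname{kl}(q,G(q)).$$

Since optimal points are stationary, it follows that they correspond bijectively to the minimizers of $\Psi$.

Set $R=0$ outside $J$. Except at the endpoints of $J$,

$$H'(q)=\frac{1-\rho R(q)}{q(1-q)}.$$

By Lemma 5, the set $I=\{q:\rho R(q)>1\}$ is an open interval, possibly empty, and $\rho R=1$ at no more than two points. Thus $H$ is strictly decreasing on $I$ and strictly increasing on each component of its complement. So $H$ has at most three zeros. If it has three, then $H>0$ between the first two, and the middle zero does not minimize $\Psi$. Hence only the least and greatest zeros can be optimal.

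Algorithm 1 iterates the continuous nondecreasing map $G$. Comparing $s(q)$ with $p_0$ and using $l_0+l_1\ge d_2$ gives $0\le l_2(q)\le d_0$. Hence $G$ takes its values in the interval $[\pi_2(p_0),\pi_2(p_2)]$. Every orbit is monotone and converges to a fixed point. The orbit of the left endpoint never exceeds any fixed point, so it converges to the least one. Likewise, the orbit of the right endpoint converges to the greatest one. □

**Theorem 2** *For three terminals, suppose that*

$$\eta_0:=\min\Big\{\frac{\rho h}{4+2\sqrt3},\ \frac{\rho d_2}{\sigma}\Big\}<1.$$

*Then there is exactly one stationary point, and it is optimal. Algorithm 1 converges to it from every start, and each step multiplies the error in $\ln(\pi_1/\pi_2)$ by at most $\eta_0$.*

*Both constants are best possible. If either is increased, the hypothesis admits data with $d_0=d_1$ and $V_1>V_2$ that have two optimal points.*

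*Proof* In the variable $\xi=\ln((1-q)/q)$, the map $G$ becomes $\xi\mapsto\ln k+\rho l_2(q)$. This map is continuous and piecewise smooth, with derivative $\rho R(q)\in[0,\eta_0]$ by (7). It is therefore a contraction of the real line, which proves the first part.

We next show that if $I=(\alpha,\alpha')$ is nonempty, then some $k$ gives two optimal points. By (9) and (10), $0<\alpha<\alpha'<1$. Up to an additive constant, $\Psi(q)=\Psi_0(q)+q\ln k$, where $\Psi_0$ is independent of the values and extends continuously to $[0,1]$. The difference

$$\min_{[0,\alpha]}\Psi-\min_{[\alpha',1]}\Psi$$

is continuous in $k$, positive for small $k$ and negative for large $k$. So it vanishes for some $k$. No minimizer of $\Psi$ lies in $I$, where $\Psi$ is strictly concave. None lies at $0$ or $1$, where $H$ tends to $-\infty$ and $+\infty$ respectively. Thus $\Psi$ has two minimizers in $(0,1)$. This $k$ is realized with $V_1>V_2$ by taking $V_2$ small and $V_1=k(V_2+V_c)$.

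Now let $d_0=d_1$. Then $q_-=0$, and $N=2d_2$ identically by (8) and (9). If $2\cos(\nu/2)=q_*$, then $R(q)\to h/(4+2\sqrt3)$ as $q\uparrow q_*$. Hence $I$ is nonempty whenever $\rho h>4+2\sqrt3$. For an equilateral triangle, $J=(0,1)$ and $\max R=d_2/\sigma$. Hence $I$ is nonempty whenever $\rho d_2>\sigma$. □

Since $h\le\sqrt{d_0d_1}$, with equality in these examples, $4+2\sqrt3$ is also the best constant in (1).

## 6 Uniqueness and convergence for several Steiner points

By (3), a stationary tree is globally optimal if it remains nearly minimal when its weights are changed. We first estimate the effect of changing the weights at one Steiner point.

**Lemma 6** *Let $q=2\sin\beta$ and $q'=2\sin\beta'$, with $\beta,\beta'\in(0,\pi/6)$. There is $\tilde\beta\in(0,\beta']$ such that, with $\tilde q=2\sin\tilde\beta$,*

$$\tfrac12(\tilde\beta-\beta)^2\le\frac{\operatorname{kl}(q',q)}{\Lambda_1},\qquad q'-\tilde q\le\frac{\operatorname{kl}(q',q)}{\Lambda_1}.$$

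*Proof* By (6),

$$\frac{\operatorname{kl}(q',q)}{\Lambda_1}=\int_{q'}^q\frac{t-q'}{\Lambda_1t(1-t)}\,dt\ \ge\ \int_{q'}^q\frac{t-q'}{4-t^2}\,dt=\int_{\beta'}^\beta\frac{\sin b-\sin\beta'}{\cos b}\,db=:E.$$

If $\beta\ge\beta'$, the last integrand is at least $b-\beta'$. Then $E\ge(\beta-\beta')^2/2$, and we take $\tilde\beta=\beta'$.

Otherwise let $\delta=\beta'-\beta\in(0,\pi/6)$. For $b\in[\beta,\beta']$ and $y=\beta'-b$,

$$\frac{\sin\beta'-\sin b}{\cos b}=\sin y-(1-\cos y)\tan b\ \ge\ y-\frac{y^3}6-\frac{y^2}{2\sqrt3}\ \ge\ y-\frac25y^2.$$

Hence $E\ge\delta^2/2-2\delta^3/15$. Take $\tilde\beta=\beta'-\delta^2/5$. Then

$$\tfrac12(\tilde\beta-\beta)^2=\tfrac12\delta^2(1-\delta/5)^2,\qquad q'-\tilde q\le\tfrac25\delta^2.$$

Since $\delta<3/4$, both quantities are at most $\delta^2/2-2\delta^3/15$. □

**Lemma 7** *Let $x$ be a regular stationary tree with at most $m$ Steiner points in each full component, where $m\ge1$, and let $\pi=\pi(x)$. Then every positive probability vector $\pi'$ satisfies*

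$$W_{\pi'}(x)-\Phi(\pi')\le\frac{L(x)}{\Lambda_m}\,K(\pi',\pi).\tag{11}$$

*Proof* Write $K=K(\pi',\pi)$, and use primes for the weights and ratios determined by $\pi'$. By Lemma 1(IV), it suffices to construct balanced vectors $f_e$ with

$$|f_e|\le w'_e,\qquad w'_e-f_e\cdot u_e\le K/\Lambda_m.\tag{12}$$

There is no balance condition at a terminal, so we may work in one full component. If it is a single edge, take $f_e=w'_eu_e$.

*Step 1: entropy at the Steiner points.* Put $K_v=w'_{i(v)}\operatorname{kl}(q'_v,q_v)$. We claim that

$$K_v\le K,\qquad\text{and}\qquad K_v+K_{v'}\le K\ \text{ if $v'$ lies beyond the branch of $v$.}\tag{13}$$

Group the indices into consecutive blocks starting at $1=j_0<j_1<\dots<j_g$. Grouping does not increase relative entropy, and the chain rule [12, Chapter 2] evaluates the grouped entropy. This gives

$$K\ge\sum_{t=1}^gw'_{j_{t-1}}\operatorname{kl}\Big(\frac{w'_{j_t}}{w'_{j_{t-1}}},\frac{w_{j_t}}{w_{j_{t-1}}}\Big).$$

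Starting blocks at $i(v)$ and $j(v)$ proves the first claim. Starting them at $i(v)<j(v)\le i(v')<j(v')$, with repetitions ignored, proves the second.

*Step 2: construction.* Apply Lemma 6 to $q_v,q'_v$ to obtain $\tilde\beta_v$ and $\tilde q_v$, and put $\delta_v=|\tilde\beta_v-\beta_v|$. Then

$$\tfrac12w'_{i(v)}\delta_v^2\le K_v/\Lambda_1,\qquad w'_{j(v)}(1-\tilde q_v/q'_v)\le K_v/\Lambda_1.\tag{14}$$

Let $P_v$ rotate the oriented plane $(t_v,u_v^*)$ through the angle $\beta_v-\tilde\beta_v$ and fix its orthogonal complement. Then $P_v^{-1}u_v^-$ and $P_vu_v^+$ are given by (4) with $\tilde\beta_v$ in place of $\beta_v$. Their difference is $\tilde q_vu_v^*$, so

$$u_v^-=P_v^2u_v^++\tilde q_vP_vu_v^*.\tag{15}$$

The *spine* of the component starts with its edge nearest to $p_0$ and follows through edges until it reaches a terminal. Let $v_1,\dots,v_\kappa$ be its Steiner points in order. Define a number $\gamma_e$ and an orthogonal map $Q_e$ for each edge as follows.

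- On the first edge, $\gamma_e=w'_e$ and $Q_e=(P_{v_1}\cdots P_{v_\kappa})^{-1}$.
- If the incoming edge of $v$ carries $(\gamma,Q)$, then its through edge carries $(\gamma,QP_v^2)$ and its branch carries $(\tilde q_v\gamma,QP_v)$.

By (15), the vectors $f_e=\gamma_eQ_eu_e$ are balanced.

*Step 3: lengths.* Let $B_e$ be the set of Steiner points whose branch lies on the path from the first edge to $e$, including $e$. Then $\gamma_e=w'_e\prod_{v\in B_e}\tilde q_v/q'_v$, so $|f_e|\le w'_e$. Also $w'_e\le w'_{j(v)}$ for $v\in B_e$. Hence (14) gives

$$w'_e-\gamma_e\le\sum_{v\in B_e}K_v/\Lambda_1.\tag{16}$$

*Step 4: angles.* For an orthogonal map $Q$, let $\angle Q$ be the largest angle between $u$ and $Qu$ over unit vectors $u$. This quantity is subadditive under products and invariant under inversion and conjugation. Also $\angle P_v=\delta_v$. Deleting a factor $P_v^{\pm1}$ from a product therefore changes its angle by at most $\delta_v$.

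In the product defining $Q_e$, delete one factor from each square belonging to a spine point. Cancel the remaining positive spine factors against $(P_{v_1}\cdots P_{v_\kappa})^{-1}$, and then delete all that is left. This gives $\angle Q_e\le\sum_vc_v\delta_v$, with the following coefficients.

- If $e$ is on the spine, then $c_v=1$ at each spine point.
- If the path to $e$ leaves the spine at $\bar v$, then $c_{\bar v}=0$ and $c_v=1$ at the other spine points. At each point off the spine that precedes $e$, we have $c_v=1$ if $v\in B_e$ and $c_v=2$ otherwise.

All other coefficients are zero. The spine has the greatest weight in the component, and weights do not increase along directed paths. So $w'_e\le w'_{i(v)}$ whenever $c_v>0$. Now

$$w'_e-f_e\cdot u_e\le(w'_e-\gamma_e)+\tfrac12w'_e(\angle Q_e)^2,$$

and (14) and (16) give

$$\Lambda_1(w'_e-f_e\cdot u_e)\le\sum_{v\in B_e}K_v+\Big(\sum_vc_v\sqrt{K_v}\Big)^2=:Z_e.$$

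*Step 5: counting.* Since $\Lambda_1/\Lambda_m=\max\{1,4(m-1)^2\}$, it remains to show that $Z_e\le\max\{1,4(m-1)^2\}K$. On the spine, $Z_e\le\kappa^2K\le m^2K$, which suffices.

Let $e$ be off the spine. Put $b=|B_e|\ge1$ and $p=\kappa+b-2$. At most $m-\kappa$ Steiner points lie off the spine, and $b-1$ of them are in $B_e$. Hence $0\le p\le m-1$ and

$$\sum_vc_v\le(\kappa-1)+2(m-\kappa)-(b-1)=2(m-1)-p.$$

If $p\ge1$, then $m\ge2$ and $b\le2p$. By (13),

$$Z_e\le\big[2p+(2(m-1)-p)^2\big]K\le\big[4(m-1)^2+2p-3p(m-1)\big]K\le4(m-1)^2K.$$

If $p=0$, then $\kappa=b=1$, and every $v$ with $c_v>0$ lies beyond the branch of $v_1$. The second part of (13) gives

$$Z_e\le K_{v_1}+4(m-1)^2(K-K_{v_1})\le\max\{1,4(m-1)^2\}K.$$

This proves (12). □

**Theorem 3** *Let $x$ be a regular stationary tree with at most $m$ Steiner points in each full component, where $m\ge1$. Put $\eta=\rho L(x)/\Lambda_m$. Then every tree $y$ with the same topology, regular or not, satisfies*

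$$\ln F(x)-\ln F(y)\ge(1-\eta)\,K(\pi(y),\pi(x)).$$

*If $\eta<1$, then $x$ is the unique maximum NPV tree for its topology.*

*Proof* Insert (11), with $\pi'=\pi(y)$, into (3), and use $W_{\pi(y)}(y)\ge\Phi(\pi(y))$. This gives the inequality.

If $\eta<1$ and $F(y)\ge F(x)$, it follows that $\pi(y)=\pi(x)$ and $F(y)=F(x)$. Then (3) shows that $y$ minimizes $W_{\pi(x)}$, so $y=x$ by Lemma 2. □

In particular, such a topology has at most one regular stationary tree of length less than $\Lambda_m/\rho$. By Lemma 3, a tree that is optimal over all topologies is regular and stationary after contraction, so for that tree only the length condition needs checking.

**Theorem 4** *For every $m\ge1$ and every $\Lambda>\Lambda_m$, there are $m+2$ terminals in the plane, positive values, and a regular stationary tree $x$ with $m$ Steiner points, such that $\rho L(x)<\Lambda$ and $x$ is not a local maximizer.*

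*Proof* Given a tree and a positive probability vector $\pi$, we can arrange $\pi(x)=\pi$ by taking $a_j=A\pi_je^{\rho L_j(x)}$, with $A$ so large that $a_n>V_c$. The tree is then stationary if it satisfies (4). Under a motion with constant velocities,

$$\frac{\ddot F}{\rho F}=\rho\sum_j\pi_j\dot L_j^2-\ddot W_\pi,\tag{17}$$

where $\ddot W_\pi$ is given by (5). We shall make (17) positive. Put $q=q_*=2\sin\beta$, so that $4\cos^2\beta=\Lambda_1q(1-q)$ by (6). Choose $X$ and $\ell>0$ with $\Lambda_m<\rho X$ and $\rho(X+2m\ell)<\Lambda$.

For $m=1$, take $\pi=(1-q,q)$, $l_0=l_1=X/2$ and $l_2=\ell$, with directions as in (4). Move the Steiner point towards $p_2$ at unit speed. Then $\dot L_1=q$, $\dot L_2=q-1$ and $\ddot W_\pi=4\cos^2\beta/X$. So (17) equals $q(1-q)(\rho-\Lambda_1/X)>0$.

For $m\ge2$, let $n=m+1$. The tree consists of the path $p_0s_0p_1$, the path $s_0s_1\cdots s_{m-1}p_2$, and the branches $s_jp_{j+2}$ for $1\le j\le m-1$. The edge $s_{m-1}p_2$ has length $X$, and the other $2m$ edges have length $\ell$. For the moment take

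$$\pi_1=1-\varepsilon,\qquad\pi_2=\varepsilon(1-q),\qquad\pi_n=\varepsilon q,$$

with all other entries zero. The two paths then have weights $1$ and $\varepsilon$, and the branches $s_jp_{j+2}$ have weight $\varepsilon q$. Choose the directions according to (4), with all these branches on the left of the second path.

For $j\ge1$, move $s_j$ towards $p_{j+2}$ at unit speed. Move $s_0$ at speed $\cos\beta$ along the left normal of $s_0s_1$. The values of $|\dot x_e^\perp|$ are as follows.

- On $s_{j-1}s_j$ it is $0$, since both ends have normal velocity $\cos\beta$.
- On $s_jp_{j+2}$ it is $0$.
- On $s_{m-1}p_2$ it is $\cos\beta$.
- On $p_0s_0$ and $s_0p_1$ it is $(\varepsilon/2)\cos\beta$.

Moreover $\dot L_1=0$, $\dot L_2=(m-1)q$ and $\dot L_n=(m-1)(q-1)$. Hence (17) equals

$$\varepsilon(m-1)^2q(1-q)\Big[\rho-\Lambda_m\Big(\frac1X+\frac\varepsilon{2\ell}\Big)\Big],$$

which is positive for small $\varepsilon$.

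The construction and the right side of (17) depend continuously on $\pi$ and on the edge lengths. A small perturbation therefore makes every $\pi_j$ positive and all terminals distinct, while preserving (4) and the strict inequalities. □

**Theorem 5** *Let $x$ and $\eta$ be as in Theorem 3, with $\eta<1$.*

*(I) Algorithm 1 converges to $x$ from every start sufficiently close to $x$, and hence whenever $x$ is a limit point of the iterates. The convergence of $\pi^i$ is linear, with asymptotic ratio at most $\eta$ in a suitable norm.*

*(II) If $\eta\le1/30$, then Algorithm 1 converges to $x$ from every start.*

*Proof* (I) Write $\pi=\pi(x)$. By Lemma 2 and the implicit function theorem, for $\omega$ near $\pi$ the function $W_\omega$ has a unique minimizer $y(\omega)$. It depends smoothly on $\omega$, and $\partial\Phi/\partial\omega_j=L_j(y(\omega))$. The algorithm iterates the map $\Gamma(\omega)=\pi(y(\omega))$.

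On vectors with sum zero, use the inner product $\langle\xi,\zeta\rangle=\sum_j\xi_j\zeta_j/\pi_j$. Differentiation gives

$$\langle\Gamma'(\pi)\xi,\zeta\rangle=-\rho\,\Phi''(\pi)(\xi,\zeta).$$

Expanding (11) to second order at $\pi$ gives $0\le-\rho\Phi''(\pi)(\xi,\xi)\le\eta\langle\xi,\xi\rangle$. Thus $\Gamma'(\pi)$ is self-adjoint with norm at most $\eta$, and (I) follows.

(II) Let $\omega$ be any positive vector, with sum $A$. Apply (11) to $\omega/A$, and use $A\ln A\ge A-1$ and $\ln t\le t-1$. This gives

$$\rho\,[W_\omega(x)-\Phi(\omega)]\le\eta\sum_j\frac{(\omega_j-\pi_j)^2}{\pi_j}.\tag{18}$$

Let $i\ge1$. A full component has at most $2m+1$ edges. By Lemma 1(III), each of them is no longer in $x^i$ than the whole component is in $x$. Hence $\rho L(x^i)\le(2m+1)\Lambda_m/30<3/2$. Also $\rho L(x)<1/2$. So the numbers

$$z_j=\rho[L_j(x^i)-L_j(x)],\qquad z_j^+=\rho[L_j(x^{i+1})-L_j(x)]$$

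lie in $[-1/2,3/2]$. Write $\|z\|^2=\sum_j\pi_jz_j^2$.

The vector $(\pi_je^{-z_j})_j$ is proportional to $\pi^i$, so the choice of $x^{i+1}$ gives $\sum_j\pi_je^{-z_j}z_j^+\le0$. Put $\omega_j=\pi_j(e^{-z_j}-z_j^+/7)$, which is positive because $e^{-3/2}>3/14$. By (18),

$$\tfrac17\|z^+\|^2\le-\sum_j\omega_jz_j^+=\rho[W_\omega(x)-W_\omega(x^{i+1})]\le\tfrac1{30}\big\|e^{-z}-1-z^+/7\big\|^2.$$

Since $|e^{-t}-1|\le1.3|t|$ for $t\ge-1/2$, we obtain

$$\big(\sqrt{30/7}-1/7\big)\|z^+\|\le1.3\|z\|.$$

Thus $\|z^+\|\le0.7\|z\|$. It follows that $\pi^i\to\pi$, and so $x^{i+1}=y(\pi^i)\to x$. □

## 7 Numerical examples

Take $D=2000$ m p.a. and a discount rate of 10% p.a., as in [3], so that $1/\rho\approx20.98$ km. Condition (1) allows $\sqrt{d_0d_1}$ up to about 122 km. Theorem 2 allows $h$ up to about 157 km, or $d_2$ up to about 301 km with $p_2$ anywhere. Table 1 gives the tree lengths allowed by Theorem 3. They depend on the size of the largest full component, and not otherwise on the number of terminals.

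**Table 1** Approximate length thresholds in Theorem 3

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\Lambda_m/\rho$ (km) | 313 | 78.3 | 19.6 | 8.7 | 4.9 |

Outside the range of Theorem 2, a single run need not suffice. Let $k=1$, $d_0=d_1=11/\rho$ and $\cos(\nu/2)=1/4$. Then $\pi_2(p_2)=1/2=q_+$, so $p_2$ is stationary, and the vertex test of the DSPA returns it. However, $F(p_2)=2a_1e^{-22}<a_1e^{-21.306}$, whereas at the midpoint of $p_0p_1$ we have $F>a_1e^{-11\sqrt{15}/2}>a_1e^{-21.302}$. By Theorem 1, the run of Algorithm 1 started at $p_0$ converges to the optimum.

## 8 Conclusion

For three terminals we have found the best constant in the uniqueness condition of [3], and shown that two runs of the iteration locate every optimal point for arbitrary data. For any number of terminals we have found, for each bound $m$ on the number of Steiner points in a full component, the exact length below which a regular stationary tree must be the unique optimum for its topology.

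The factor $1/30$ in Theorem 5(II) is not claimed to be sharp, and we do not know whether convergence from every start holds whenever $\eta<1$. The proof of Lemma 7 uses Euclidean rotations, so sharp conditions under the gradient constraint of [4,5] would need a different argument.
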